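\documentclass{article}
\usepackage[margin=1.2in]{geometry}
\usepackage[numbers]{natbib}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{hyperref}

\newcommand{\sic}{\textsc{sic-mmab}}
\newtheorem{thm}{Theorem}
\newtheorem{lemm}{Lemma}
\newtheorem{hyp}{Assumption}

\title{SIC\,-\,MMAB Revisited: A Short Proof of the Regret Bound\\
in Multiplayer Multi-Armed Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In stochastic multiplayer bandits, players who choose the same arm collide and
earn nothing. Boursier and Perchet showed that their algorithm \sic, which
encodes messages in collisions, explores at the cost of a centralized algorithm
up to a constant factor. We give a short proof of their finite-time regret bound,
for the same algorithm and under the same assumptions. It rests on the fact that
all undecided arms have their means in one short interval. The length of this
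interval bounds the cost of pulling a sub-optimal arm, the number of such pulls
and the number of communication phases. The only probabilistic tool we quote is
Hoeffding's inequality. The proof also gives explicit constants and a better
gap-free exploration term.
\end{abstract}

\section{Introduction}

In a multi-armed bandit problem, a player repeatedly chooses among $K$ arms with
unknown mean rewards. Her \textbf{regret} is what she loses in $T$ steps by not
knowing these means. A classical strategy is to sample the arms in turn and to
discard those that are clearly worse than another \citep{evendar}. Its analysis
needs one inequality: an arm that is pulled for the $s$-th time is within
$\mathcal{O}(\sqrt{\log(T)/s})$ of the best arm
\citep[see][Chapter~1]{slivkins}.

Models of cognitive radio involve $M$ players, who must find the $M$ best arms
without colliding. When a single agent controls them all, the optimal growth of
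the regret is known \citep{anantharam}. \citet{sic} proved that synchronized
players who observe collisions can explore at the same cost, up to a constant
factor, with no such agent. This is their main result, Theorem~1 of \citep{sic},
and the subject of this note.

Most of their proof deals with a difficulty that does not arise for one player:
the cost of pulling a sub-optimal arm depends on which optimal arm is left out.
They split the regret into pulls of sub-optimal arms and missed pulls of optimal
arms, as in \citep{anantharam}. The second part is written as a sum over pairs of
arms and phases, which is then rearranged and telescoped. Analyses of later
variants keep this decomposition \citep{shi} or also use telescoping sums
\citep{zhou}.

The algorithm \textsc{dpe} \citep{proutiere,wang} has a lighter protocol and
attains the exact asymptotic constant. The analysis in \citep{proutiere} assumes
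Bernoulli rewards with distinct means, and has an additive term quadratic in the
inverse of the smallest gap. It therefore does not give the finite-time bound of
\citep{sic}, for which we know of no proof other than the original one.

Our contributions are as follows.

\paragraph{Section~\ref{sec:main}:} We recall \sic\ and state its regret bound
with explicit constants. We also bound its exploration term by
$\mathcal{O}(\sqrt{M(K-M)T\log T})$, whereas the gap-free rate given in
\citep{sic} is $\mathcal{O}(K\sqrt{T\log T})$.

\paragraph{Appendix~\ref{app:proof}:} We give a complete proof, which shows that
the single-player inequality above still holds for \sic. Missed pulls never have
to be counted.

\subsection{Model}

There are $K$ arms and $M\le K$ players. The players know $K$ and the horizon
$T\geq 2$, but not $M$. The reward vectors $(X_k(t))_{k\in[K]}\in[0,1]^K$ are
i.i.d.\ over time, with means $\mu_k$, which we sort as
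$\mu_{(1)}\ge\dots\ge\mu_{(K)}$. At step $t$, each player $j$ pulls an arm $k$.
Her reward $r^j(t)$ is $X_k(t)$ if she is alone on this arm, and $0$ otherwise.

\begin{hyp}[Synchronization and Collision Sensing]\label{hyp:model}
All players are present from step $1$ to step $T$. After each step, a player
observes her reward and whether she collided, and nothing else.
\end{hyp}

The regret is
\[
R_T\coloneqq T\sum_{k=1}^M\mu_{(k)}-\sum_{t=1}^T\sum_{j=1}^M r^j(t).
\]

\section{Collision Sensing: centralized performance through a single-player
inequality}
\label{sec:main}

The algorithm described in this section is that of \citet{sic}, with all its
parameters unchanged. After an initialization, it runs in phases
$p=1,2,\dots$, each made of an exploration followed by a communication. Play
stops at step $T$, possibly in the middle of a phase.

\subsection{Preliminary notations}

Fix an ordering of the arms by non-increasing means, with ties broken
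arbitrarily. The first $M$ arms are \textbf{optimal} and the others are
\textbf{sub-optimal}. Let
\[
L\coloneqq\log T,\qquad B_s\coloneqq 3\sqrt{\frac{L}{2s}},\qquad
\Delta\coloneqq\mu_{(M)}-\mu_{(M+1)},\qquad
H\coloneqq\min\Big\{\frac{L}{\Delta^2},\,T\Big\},
\]
where $L/0=\infty$, and $\Delta=1$ if $M=K$. Note that $H\ge L$.

An arm is \textbf{active} until it is accepted or rejected, and a player is
active until she is given an accepted arm. In phase $p$, the active arms form a
set $A_p$ of size $K_p$, and the active players are those of ranks
$1,\dots,M_p$. Initially, $A_1=[K]$ and $M_1=M$. We set
\[
n_p\coloneqq\sum_{q=1}^p 2^qM_q .
\]

\subsection{Description of the protocol}

\subsubsection{Initialization phase}

The players first run Musical Chairs \citep{rosenski} for
$T_0\coloneqq\lceil KL\rceil$ steps. Each of them pulls uniformly random arms
until she meets no collision, and then stays on that arm, called her
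\textbf{seat}.

There follow $2K$ steps, numbered $u=1,\dots,2K$. The player with seat $k$
\emph{waits} on arm $k$ while $u\le 2k$. Afterwards she \emph{hops}, pulling arm
$u-k$ modulo $K$. Her rank is one plus the number of collisions she observed
while waiting. Her estimate of $M$ is one plus the number she observed in all
$2K$ steps.

The initialization is \textbf{successful} if all players find $M$ and their
ranks are $1,\dots,M$. We describe the rest of the algorithm in that case, as the
proof uses nothing about the other one.

\subsubsection{Exploration phase}

For $K_p2^p$ steps, the active players cycle through $A_p$, each with an offset
equal to her rank. No collision occurs, and each active arm is pulled $2^p$ times
by each active player. At the end of this exploration, every arm of $A_p$ has
thus received $n_p$ exploration pulls since the start of the game.

\subsubsection{Communication phase}

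For each $k\in A_p$, each active player computes the sum of all her exploration
rewards on $k$. She rounds it at random to one of the two nearest integers,
without bias and with fresh randomness. The result is her \textbf{report} on $k$.
It is at most $2^{p+1}-2$, so it fits in $p+1$ bits.

The reports are sent one after another, to every other active player. By default,
player $j$ pulls the $j$-th arm of $A_p$. A sender transmits a $1$ by moving to
the arm of the receiver, and a $0$ by staying on her own. Transmission is exact
and takes $M_p(M_p-1)K_p(p+1)$ steps.

All active players then compute the same estimate $\widetilde\mu_k(p)$. It is the
sum of the latest reports on $k$ of all $M$ players, active or not, divided by
$n_p$. For $i,k\in A_p$, say that $i$ \textbf{dominates} $k$ if
$\widetilde\mu_i(p)-\widetilde\mu_k(p)\ge 2B_{n_p}$. An active arm is
\begin{itemize}
\item \textbf{accepted} if it dominates at least $K_p-M_p$ active arms;
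\item \textbf{rejected} if it is dominated by at least $M_p$ active arms.
\end{itemize}
The accepted arms go, one each, to the active players with the largest ranks, who
pull them until step $T$. The remaining active players, if any, start phase
$p+1$.

These rules are consistent. If $A_p$ is sorted by non-increasing estimates, the
accepted arms are among the first $M_p$ and the rejected arms are not. Hence
$0\le M_{p+1}\le K_{p+1}$.

\subsubsection{Regret bound of \sic}

Theorem~\ref{thm:main} is proved in Appendix~\ref{app:proof}.

\begin{thm}\label{thm:main}
Under Assumption~\ref{hyp:model}, for all $M\le K$, $T\ge2$ and all reward
distributions on $[0,1]$, \sic\ satisfies
\begin{equation}\label{eq:explicit}
\begin{split}
\mathbb{E}[R_T]\le{}&\sum_{k>M}\min\Big\{\frac{1000\,L}{\mu_{(M)}-\mu_{(k)}},\,
45\sqrt{TL}\Big\}\\
&+KM(L+10)+2KM^3\log_2^2(1000H).
\end{split}
\end{equation}
In particular, there are universal constants $c_1,c_2,c_3$ such that
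\begin{equation}\label{eq:original}
\begin{split}
\mathbb{E}[R_T]\le{}& c_1\sum_{k>M}\min\Big\{\frac{\log T}{\mu_{(M)}-\mu_{(k)}},
\,\sqrt{T\log T}\Big\}+c_2KM\log T\\
&+c_3KM^3\log^2\Big(\min\Big\{\frac{\log T}{\Delta^2},\,T\Big\}\Big).
\end{split}
\end{equation}
Moreover, the sum in \eqref{eq:explicit} can be replaced by $45\sqrt{M(K-M)TL}$.
\end{thm}

Inequality~\eqref{eq:original} is Theorem~1 of \citep{sic}.

\subsection{Where does the proof get shorter?}

An arm stays active only if its estimate is close to the $M_p$-th largest one, so
any two active arms have close means. When a sub-optimal arm $k$ is explored, it
takes the place of an optimal arm $i$. This arm is active too, because accepted
arms are never left out. If this is the $s$-th exploration pull of $k$, we get
\[
\mu_{(M)}-\mu_k\;\le\;\mu_i-\mu_k\;=\;\mathcal{O}\big(\sqrt{L/s}\big).
\]
The middle term is the whole cost of the pull, and comparing the outer terms
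bounds $s$. It remains to sum $1/\sqrt{s}$.

This argument, given in Lemmas~\ref{lem:diameter} and~\ref{lem:explo}, replaces
the following steps of \citep[Appendix~A.2]{sic}: the decision time of each arm
(Proposition~1), the two-part decomposition and the bounds on its parts
(Lemmas~3 and~5), the count of missed pulls as a triple sum (Lemma~6) and the
telescoping estimate (Lemma~7). Since pulls are charged one at a time, a phase
cut short by the horizon needs no separate treatment.

The ingredients have precedents. Pairing the sub-optimal arms played with the
optimal arms left out is used by \citet{kveton} for a centralized optimistic
algorithm. They keep a count for each pair, and they obtain the rate
$\sqrt{MKT\log T}$ by a second argument. Summing confidence widths along the
pulls of an arm is standard \citep[see e.g.][]{russo}. That active optimal arms
are close to $\mu_{(M)}$ is already used in the proof of Lemma~7 of \citep{sic}.
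Our contribution is to derive everything from the diameter of the active set,
which can be read directly from the decision rule.

The initialization analysis, the count of transmitted bits and the separation of
sampling errors from rounding errors follow \citep{sic}, and are proved again
below. We add one precaution. The original proof treats the $M$ rounding errors
in an estimate as independent, but which report of a player is her last one
depends on the rounded values. Lemma~\ref{lem:estimates} only uses independence
within a phase.

\section{Conclusion}

Once the players of \sic\ share accurate estimates, its regret can be analysed
like that of elimination with one player. A single bound on the spread of the
active arms gives the gap-dependent term, the gap-free term and the communication
term. We have not considered the dynamic and No Sensing models, for which
\citep{sic} gives other algorithms.

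\appendix
\section{Regret analysis of \sic}
\label{app:proof}

Let $P_t$ be the set of arms pulled by exactly one player at step $t$. The
\textbf{loss} of this step is
\[
\ell_t\coloneqq\sum_{k=1}^M\mu_{(k)}-\sum_{k\in P_t}\mu_k\in[0,M].
\]
Since $P_t$ is independent of the rewards at step $t$, we have
$\mathbb{E}[R_T]=\mathbb{E}[\sum_t\ell_t]$. We assume that $T>T_0+2K$. Otherwise
the total loss is at most $KM(L+3)$, which already gives \eqref{eq:explicit}.

\subsection{Initialization analysis}

\begin{lemm}\label{lem:init}
The initialization is successful with probability at least $1-M/T$.
\end{lemm}

\begin{proof}
At each step, the other players leave at least one arm free, so a player with no
seat finds one with probability at least $1/K$. The probability that someone has
no seat after $T_0$ steps is thus at most $Me^{-T_0/K}\le M/T$. Seats are
distinct, because a seated player keeps pulling her arm.

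Suppose that everyone has a seat. In the next $2K$ steps, two waiting players
never meet, and neither do two hopping players. So each collision involves
exactly two players, with seats $k<k'$, at a step $u\in(2k,2k']$ when the first
hops and the second waits. At such a step they meet if and only if
$u\equiv k+k'\pmod K$. As $|u-k-k'|\le k'-k<K$, this means $u=k+k'$. Each pair
therefore collides exactly once, while only the player with the larger seat is
waiting. Every player then finds $M$, and her rank is the position of her seat
among all seats.
\end{proof}

\subsection{Exploration regret}

Let $\mathcal{G}$ be the event that the initialization is successful and that
every estimate computed by the algorithm satisfies
$|\widetilde\mu_k(p)-\mu_k|<B_{n_p}$.

\begin{lemm}\label{lem:estimates}
$\mathbb{P}[\mathcal{G}]\ge 1-5K/T$.
\end{lemm}

\begin{proof}
We use Hoeffding's inequality \citep{hoeffding} in the following form. A sum of
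at most $n$ independent centered variables, each with values in an interval of
length $1$, exceeds $\sqrt{nL}$ in absolute value with probability at most
$2/T^2$.

Condition on a successful initialization. Let $Y_{k,1},Y_{k,2},\dots$ be the
successive exploration rewards of arm $k$, continued by independent copies. They
are i.i.d., as each pull is decided before its reward is drawn. Let
$\varepsilon_k^j(q)$ be the rounding error of player $j$ on arm $k$ in phase $q$.
Given the history before this rounding, these errors are independent and
centered, and each lies in an interval of length $1$. Hence each of the
inequalities
\begin{equation}\label{eq:hoeffding}
\Big|\sum_{s=1}^{n}(Y_{k,s}-\mu_k)\Big|\le\sqrt{nL},
\qquad\qquad
\Big|\sum_{j=m}^{M_q}\varepsilon_k^j(q)\Big|\le\sqrt{M_qL}
\end{equation}
fails with probability at most $2/T^2$. We require the first for all $n\le T$. We
require the second whenever reports on $k$ are made in phase $q$ and
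$1\le m\le M_q$. In that case $m2^q\le n_q\le T$, and at most
$\sum_{q\ge1}T2^{-q}=T$ pairs $(m,q)$ satisfy $m2^q\le T$. By a union bound over
at most $2KT$ events, all these inequalities hold with probability at least
$1-4K/T$.

Suppose that they hold, and consider an estimate $\widetilde\mu_k(p)$. Before
rounding, the reports it uses add up to $Y_{k,1}+\dots+Y_{k,n_p}$. Players become
inactive in decreasing order of rank. So those whose latest report dates from
phase $q\le p$, if any, have ranks $m,\dots,M_q$ for some $m$. By
\eqref{eq:hoeffding},
\[
n_p\,|\widetilde\mu_k(p)-\mu_k|\le\sqrt{n_pL}+\sum_{q=1}^p\sqrt{M_qL}
\le 2\sqrt{n_pL}<n_pB_{n_p},
\]
where the second step is the Cauchy--Schwarz inequality
$(\sum_q\sqrt{M_q})^2\le(\sum_q2^qM_q)(\sum_q2^{-q})\le n_p$.
Lemma~\ref{lem:init} and $M\le K$ complete the proof.
\end{proof}

On $\mathcal{G}$, the rest of the analysis is deterministic.

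\begin{lemm}\label{lem:diameter}
On $\mathcal{G}$, all accepted arms are optimal and all rejected arms are
sub-optimal. Moreover, in any phase $p\ge2$,
\[
|\mu_i-\mu_k|\le\sqrt{500L/n_p}\qquad\text{for all } i,k\in A_p .
\]
\end{lemm}

\begin{proof}
On $\mathcal{G}$, an arm only dominates arms with strictly smaller means. Suppose
that the decisions before phase $p$ are correct, so that the optimal active arms
are the $M_p$ best arms of $A_p$. An arm that is strictly better than $K_p-M_p$
active arms is one of them, and an arm that is strictly worse than $M_p$ active
arms is not. The first claim follows by induction.

Now let $p\geq2$, let $\theta$ be the $M_{p-1}$-th largest estimate of phase
$p-1$, and write $B=B_{n_{p-1}}$. In that phase, an arm with estimate at least
$\theta+2B$ is accepted, and an arm with estimate at most $\theta-2B$ is
rejected. The arms of $A_p$ thus have their estimates within $2B$ of $\theta$,
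and their means within $3B$ of $\theta$. Finally,
$n_p-n_{p-1}=2^pM_p\le 2^pM_{p-1}\le2n_{p-1}$, so that
$(6B)^2=162L/n_{p-1}\le 486L/n_p$.
\end{proof}

\begin{lemm}\label{lem:explo}
On $\mathcal{G}$, the total loss of the exploration steps of the phases $p\ge2$
is at most
\[
\sum_{k>M}\min\Big\{\frac{1000\,L}{\mu_{(M)}-\mu_{(k)}},\,45\sqrt{TL}\Big\},
\]
and also at most $45\sqrt{M(K-M)TL}$.
\end{lemm}

\begin{proof}
At such a step, the players pull $M$ distinct arms. Match the sub-optimal arms
that are pulled one-to-one with the optimal arms that are not. If $k$ is matched
with the optimal arm $i$, charge $\mu_i-\mu_k$ to $k$. These charges add up to
the loss of the step.

By Lemma~\ref{lem:diameter}, both $k$ and $i$ are active. Indeed, $k$ is not an
accepted arm, so it is pulled by an active player. The arm $i$ was not rejected,
since it is optimal, and was not accepted, since nobody pulls it. If this is the
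$s$-th exploration pull of $k$ in the game, then $s\le n_p$, and the same lemma
gives
\begin{equation}\label{eq:key}
\mu_{(M)}-\mu_k\;\le\;\mu_i-\mu_k\;\le\;\sqrt{500L/s}.
\end{equation}

Let $s_k$ be the value of $s$ at the last charge to $k$, or $0$ if there is none.
The total charge to $k$ is at most
\[
\sum_{s=1}^{s_k}\sqrt{500L/s}\le2\sqrt{500Ls_k}.
\]
We have $s_k\le T$, and $s_k\le500L/(\mu_{(M)}-\mu_k)^2$ by \eqref{eq:key}. This
proves the first bound. For the second, the $K-M$ numbers $s_k$ add up to at most
$MT$, so $\sum_k\sqrt{s_k}\le\sqrt{(K-M)MT}$.
\end{proof}

\subsection{Communication cost}

\begin{lemm}\label{lem:comm}
On $\mathcal{G}$, the total loss of the communication steps is at most
$2KM^3\log_2^2(1000H)$.
\end{lemm}

\begin{proof}
Let $N$ be the number of phases started, and $p=N-1$. We claim that
$2^p\le500H$. This is clear if $p\le1$, because $H\ge\log2$. Otherwise, phase $p$
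was completed, so $n_p\le T$. Also $K_p>M_p\geq1$, for if $K_p=M_p$, all active
arms are accepted and no phase follows. Hence $A_p$ contains both an optimal and
a sub-optimal arm, and Lemma~\ref{lem:diameter} gives $n_p\le500L/\Delta^2$. As
$2^p\le n_p$, the claim holds.

Thus $N\le\log_2(1000H)$. Communication takes at most
$\sum_{q=1}^NKM^2(q+1)\le2KM^2N^2$ steps, each with loss at most $M$.
\end{proof}

\subsection{Total regret}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemma~\ref{lem:estimates}, the complement of $\mathcal{G}$ contributes at most
$MT\cdot5K/T=5KM$ to the expected regret. On $\mathcal{G}$, the initialization
and the first exploration last at most $T_0+4K\le K(L+5)$ steps, so their loss is
at most $KM(L+5)$. Once no player is active, the $M$ optimal arms are pulled and
the loss is zero. Lemmas~\ref{lem:explo} and~\ref{lem:comm} cover all other
steps. Adding these terms gives \eqref{eq:explicit} and its gap-free version.

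It remains to deduce \eqref{eq:original}. If $T\ge3$, then $H\ge L\ge\log3>1$, so
$L+10\le11L$ and $\log_2(1000H)\le108\log H$. If $T=2$, then
$R_T\le2M\le3KM\log T$.
\end{proof}

\end{document}
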